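\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}
\floatname{algorithm}{Protocol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\braket}[2]{\langle #1 \vert #2 \rangle}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A short proof of Heisenberg scaling\\ for inverse-free state estimation}
\author{Claude}
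\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Chen (2025): for an unknown unitary $U$ on $\mathbb{C}^d$, the state $U\ket{d}$ can be estimated with expected infidelity $O(d^3/(n(n+d^2)))$ from $n$ forward queries to $U$. Trace distance error $\varepsilon$ therefore costs $O(\min\{d^{3/2}/\varepsilon,d/\varepsilon^2\})$ queries. The original proof uses Schur--Weyl duality, Gelfand--Tsetlin bases, Clebsch--Gordan coefficients and the Weyl dimension formula, followed by a long summation. Ours needs none of these. We show that a suitable probe state multiplies the density of the estimation error by the square of any chosen polynomial of bounded degree. We then choose a polynomial whose mean error is computed exactly by integration by parts.
\end{abstract}

\section{Introduction}

How well can we learn the output of a quantum device that we can run but cannot reverse? Suppose the device applies an unknown $d$-dimensional unitary $U$, and we want the state $U\ket{d}$ up to trace distance $\varepsilon$. If we only use the device to produce copies of that state, the cost is $\Theta(d/\varepsilon^2)$~\cite{BM99}. If $U^{-1}$ is also available, the cost drops to $\widetilde{\Theta}(d/\varepsilon)$~\cite{vACGN23}, and this $1/\varepsilon$ dependence is called Heisenberg scaling. Without the inverse, one can still reach Heisenberg scaling by learning all of $U$, at a cost of $\Theta(d^2/\varepsilon)$~\cite{HKOT23}.

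Chen~\cite{Che25} showed that learning all of $U$ is unnecessary: $O(d^{3/2}/\varepsilon)$ forward queries suffice. This also refuted a conjecture of Tang and Wright~\cite{TW25} on amplitude estimation. Chen's analysis takes place in the Schur basis and ends in several pages of identities for sums of products, yet its final error formula fits on one line. Here we derive that formula directly.

\subsection{Our results}

We reprove the main theorem of~\cite{Che25} for all $d$ and $n$, with an explicit constant. The proof uses only linear algebra and calculus. We assume $d\geq 2$ throughout, since $d=1$ is trivial.

\begin{problem}[State estimation]
Let $\mathcal{H}=\mathbb{C}^d$ have standard basis $\ket{1},\ldots,\ket{d}$. Given forward queries to an unknown unitary $U$ on $\mathcal{H}$, output a unit vector that is within trace distance $\varepsilon$ of $U\ket{d}$ with probability at least $2/3$.
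\end{problem}

\begin{theorem}[{cf.~\cite[Theorem 1.2]{Che25}}]\label{thm-main}
For every $n\geq 1$, some protocol makes $n$ parallel forward queries and returns a classical description of a random unit vector $\ket{\psi}$ such that, for every unitary $U$,
\[
1-\E\!\left[|\bra{\psi}U\ket{d}|^2\right]\leq \frac{3d^3}{n(n+d^2)}.
\]
\end{theorem}

The two query bounds of~\cite{Che25} follow as they do there.

\begin{corollary}\label{cor-state}
State estimation takes $O(\min\{d^{3/2}/\varepsilon,d/\varepsilon^2\})$ forward queries.
\end{corollary}
\begin{proof}
The squared trace distance between $\ket{\psi}$ and $U\ket{d}$ is $1-|\bra{\psi}U\ket{d}|^2$. By \cref{thm-main}, its mean is at most $3\min\{d^3/n^2,d/n\}$. This is at most $\varepsilon^2/3$ once $n\geq\min\{3d^{3/2}/\varepsilon,9d/\varepsilon^2\}$. Now apply Markov's inequality.
\end{proof}

\begin{corollary}
For a known orthogonal projector $\Pi$, the amplitude $\|\Pi U\ket{d}\|$ can be estimated to within $\varepsilon$, with probability at least $2/3$, from $O(\min\{d^{3/2}/\varepsilon,1/\varepsilon^2\})$ forward queries.
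\end{corollary}
\begin{proof}
Choose the phase of $\ket{\psi}$ so that $c=\bra{\psi}U\ket{d}\geq 0$. Then $\|\Pi\ket{\psi}\|$ and $\|\Pi U\ket{d}\|$ differ by at most $\|\ket{\psi}-U\ket{d}\|=\sqrt{2-2c}\leq\sqrt{2(1-c^2)}$, so Corollary~\ref{cor-state} gives the first bound. For the second, measure $\Pi$ on $n$ copies of $U\ket{d}$. The observed frequency $\hat a$ has mean $a=\|\Pi U\ket{d}\|^2$ and variance at most $a/n$. Hence $\E[(\sqrt{\hat a}-\sqrt{a})^2]\leq 1/n$, and Markov's inequality applies again.
\end{proof}

\subsection{Related work}

\paragraph{Inverse-free estimation.}
The closest work is~\cite{Che25}, which contains the only earlier proof of \cref{thm-main} that we know. It builds on the unitary estimation protocols of~\cite{Kah07,YRC20}. We keep its overall plan, which is to query an entangled probe in parallel and then apply a pretty good measurement~\cite{Bel75,HW94}. We also keep its parameters $N$ and $L$. The overview in~\cite{Che25} explains, as intuition, that the probe behaves like $N$ systems acted on by $U$ and $L$ systems acted on by the complex conjugate $U^*$. We take that picture as the definition of the protocol. This is possible because Miyazaki, Soeda and Murao~\cite{MSM19} showed how to implement $U^*$ with $d-1$ queries to $U$.

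\paragraph{Conjugate systems and orthogonal polynomials.}
Gisin and Popescu~\cite{GP99} found that antiparallel spins indicate a direction better than parallel ones. The analogous problem for a qudit and its conjugate was studied in~\cite{ZZG06,Fiu06}. For many spins, which corresponds to $d=2$, Bagan et al.~\cite{BBB00} and Peres and Scudo~\cite{PS01} obtained Heisenberg scaling, with a fidelity governed by an extreme zero of a Legendre or Jacobi polynomial. More generally, it is known that a covariant measurement can be viewed as a position measurement of a wave function that the unknown group element translates; see~\cite{Hay16} and~\cite[Section 6.1]{SH26}. Our Lemma~\ref{lem-density} is an instance of this principle. Our contribution is to set it up without decomposing into irreducible representations, and to evaluate the resulting error in a few lines for every $d$.

\subsection{Overview of techniques}

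Measuring $N$ copies of $U\ket{d}$ in the standard optimal way gives an infidelity $t$ with density proportional to $t^{d-2}(1-t)^N$. We show that, if $L\leq N$ uses of $U^*$ are added, one can obtain the density
\begin{equation}\label{eq-density}
\text{const}\cdot t^{d-2}(1-t)^{N-L}\,Q(t)^2,\qquad 0\leq t\leq 1,
\end{equation}
for \emph{any} nonzero real polynomial $Q$ of degree at most $L$.

The reason is as follows. Let $\ket{v_x}$ consist of $N$ copies of a unit vector $\ket{x}$ and $L$ copies of its conjugate. Overlaps $\braket{v_x}{w}$ with a fixed vector $\ket{w}$ are polynomials in $x$ and $x^*$, and it is easy to write down a $\ket{w}$ that produces the factor $Q$. To turn the vectors $\ket{v_x}$ into a measurement, we must multiply them by $S^{-1/2}$, where $S=\int\ketbra{v_x}{v_x}\,\dd x$. We compensate by using the probe $S^{1/2}\ket{w}$. Since $S$ commutes with the queries, the two factors cancel, and we never need to compute $S$.

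It remains to choose $Q$ so that \cref{eq-density} has a small mean. We take $Q$ orthogonal to all polynomials of lower degree for the weight $t^{d}(1-t)^{N-L}$. This weight has two more powers of $t$ than the one in \cref{eq-density}. As a result, the mean depends on $Q$ only through its two lowest coefficients.

\subsection{Discussion}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{0.39\linewidth}|p{0.33\linewidth}|}
\hline
Step & Proof in~\cite{Che25} & This proof\\ \hline
Probe & Schur--Weyl duality and Gelfand--Tsetlin bases & Two pair states, and the antisymmetric state for $U^*$\\ \hline
Error formula & Schur's lemma, Clebsch--Gordan coefficients, Weyl dimension formula & $S$ commutes with the queries\\ \hline
Evaluation & Repeated telescoping of sums of products & Integration by parts and two Beta integrals\\ \hline
\end{tabular}
\caption{What each proof needs.}\label{tab-compare}
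\end{table}

\cref{tab-compare} compares the two arguments. The simplification loses no accuracy: our exact error, \cref{eq-exact}, is the same expression as in~\cite[Lemma 4.3]{Che25}. The proof also shows where the exponent $3/2$ comes from. For $L\geq d$ the infidelity is of order $d^2/(NL)$, while the number of queries is $N+(d-1)L$. If a query to $U^*$ had unit cost, then $N=L=O(d/\varepsilon)$ would suffice. The extra factor $\sqrt{d}$ in this protocol is the price of simulating $U^*$. We do not address gate complexity, or the conjecture in~\cite{Che25} that the query bound for state estimation is optimal.

\section{Preliminaries}

We write $\ket{x^*}$ and $U^*$ for entrywise complex conjugates. The uniform probability measure on unit vectors of $\mathcal{H}$ is denoted by $\dd x$. For a unit vector $\ket{x}=\sum_i x_i\ket{i}$, let
\[
t(x)\coloneqq 1-|x_d|^2=\sum_{i<d}|x_i|^2.
\]
We use two unnormalized vectors in $\mathcal{H}\otimes\mathcal{H}$:
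\[
\ket{\Phi}\coloneqq\sum_{i\leq d}\ket{i}\ket{i},\qquad \ket{\Psi}\coloneqq\sum_{i<d}\ket{i}\ket{i}.
\]
Their overlaps with $\ket{x}\ket{x^*}$ are $1$ and $t(x)$, respectively.

The next two facts are known. For completeness, we prove them in \cref{sec-facts}.

\begin{fact}\label{fact-haar}
Under $\dd x$, the random variable $t(x)$ has density $(d-1)t^{d-2}$ on $[0,1]$.
\end{fact}

\begin{fact}[\cite{MSM19}]\label{fact-conj}
There is an isometry $J:\mathcal{H}\to\mathcal{H}^{\otimes(d-1)}$ such that $U^{\otimes(d-1)}J=\det(U)\,JU^*$ for every unitary $U$.
\end{fact}

Thus encoding with $J$, making $d-1$ parallel queries to $U$, and undoing $J$ applies $U^*$ up to a global phase.

\section{Estimation protocol}

Fix integers $N\geq L\geq 0$ and a nonzero real polynomial $Q(t)=\sum_{k=0}^L q_kt^k$. Define
\[
W\coloneqq U^{\otimes(N-L)}\otimes(U\otimes U^*)^{\otimes L},\qquad
\ket{v_x}\coloneqq\ket{x}^{\otimes(N-L)}\otimes(\ket{x}\ket{x^*})^{\otimes L},\qquad
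S\coloneqq\int\ketbra{v_x}{v_x}\,\dd x.
\]
By Fact~\ref{fact-conj}, we can apply $W$, up to a global phase, with $N+(d-1)L$ parallel forward queries. We have $W\ket{v_x}=\ket{v_{Ux}}$, and $\dd x$ is unitarily invariant. Hence $WSW^\dag=S$, so $W$ commutes with $S$ and with $S^{1/2}$.

\subsection{Probe state}

Let
\[
\ket{w}\coloneqq\ket{d}^{\otimes(N-L)}\otimes\sum_{k=0}^L q_k\,\ket{\Psi}^{\otimes k}\ket{\Phi}^{\otimes(L-k)}.
\]
Taking overlaps factor by factor gives $\braket{v_x}{w}=(x_d^*)^{N-L}Q(t(x))$, and so
\begin{equation}\label{eq-overlap}
|\braket{v_x}{w}|^2=(1-t(x))^{N-L}\,Q(t(x))^2.
\end{equation}
In particular, $Z\coloneqq\bra{w}S\ket{w}=\int|\braket{v_x}{w}|^2\,\dd x$ is positive.

\begin{definition}[Probe]\label{def-probe}
The probe is the unit vector $\ket{p}\coloneqq Z^{-1/2}S^{1/2}\ket{w}$.
\end{definition}

\subsection{Pretty good measurement}

Every $\ket{v_x}$ lies in the support of $S$. Indeed, if $S\ket{z}=0$, then the continuous function $|\braket{v_x}{z}|^2$ has integral zero and so vanishes everywhere. Let
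\begin{equation}\label{eq-povm}
\ket{\eta_x}\coloneqq S^{-1/2}\ket{v_x},
\end{equation}
with the inverse taken on the support. Then $\int\ketbra{\eta_x}{\eta_x}\,\dd x$ is the projector onto the support of $S$, so $\{\ketbra{\eta_x}{\eta_x}\,\dd x\}$ is a POVM on that subspace. The subspace contains $W\ket{p}=Z^{-1/2}S^{1/2}W\ket{w}$, which is the state we will measure.

\subsection{The protocol}

Neither the probe nor the measurement depends on $U$. Protocol~\ref{protocol} combines them.

\begin{algorithm}[H]
\caption{State estimation with parameters $N$, $L$, $Q$}\label{protocol}
\begin{algorithmic}[1]
\Require $N+(d-1)L$ forward queries to $U$.
\Ensure A classical description of a unit vector $\ket{\psi}$.
\State Start from $\ket{p}$. \Comment{Definition~\ref{def-probe}}
\State Use the queries to apply $W$. \Comment{Fact~\ref{fact-conj}}
\State Measure $\{\ketbra{\eta_x}{\eta_x}\,\dd x\}$. \Comment{\cref{eq-povm}}
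\State \textbf{Return} the outcome $\ket{\psi}\coloneqq\ket{x}$.
\end{algorithmic}
\end{algorithm}

\section{Bounding the error}

Let $T\coloneqq 1-|\bra{\psi}U\ket{d}|^2$ be the infidelity of the output. We first find its distribution.

\begin{lemma}\label{lem-density}
For every $U$, the density of $T$ on $[0,1]$ is proportional to $t^{d-2}(1-t)^{N-L}Q(t)^2$.
\end{lemma}
\begin{proof}
The amplitude of outcome $x$ is
\[
\bra{\eta_x}W\ket{p}=Z^{-1/2}\bra{v_x}S^{-1/2}S^{1/2}W\ket{w}=Z^{-1/2}\bra{v_x}W\ket{w}=Z^{-1/2}\braket{v_{U^\dag x}}{w}.
\]
So $\ket{y}\coloneqq U^\dag\ket{\psi}$ has density $|\braket{v_y}{w}|^2/Z$ with respect to the uniform measure. Since $T=t(y)$, the claim follows from \cref{eq-overlap} and Fact~\ref{fact-haar}.
\end{proof}

\subsection{Instantiating \texorpdfstring{$Q$}{Q}}

Let $F(t)\coloneqq t^{L+d}(1-t)^N$. Its $L$-th derivative has degree $N+d$ and is divisible by $t^d(1-t)^{N-L}$. We may therefore define a polynomial $Q$ of degree $L$ by
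\begin{equation}\label{eq-Q}
F^{(L)}(t)=t^d(1-t)^{N-L}\,Q(t).
\end{equation}
This is Rodrigues' formula for the Jacobi polynomial $L!\,P_L^{(d,N-L)}(1-2t)$~\cite{Sze75}, but we use nothing about $Q$ beyond \cref{eq-Q}. The following lemma is proved in \cref{sec-mean}.

\begin{lemma}\label{lem-mean}
With $Q$ as in \cref{eq-Q},
\begin{equation}\label{eq-exact}
\E[T]=\frac{d-1}{N+L+d+\frac{2}{d+1}NL}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of \cref{thm-main}]
Take $L=\lfloor n/(2d)\rfloor$ and $N=n-(d-1)L$. The protocol then makes exactly $n$ queries, and $N\geq n/2\geq L$. Also,
\[
2L+d+1\geq \frac{n}{d}+d-1\geq\frac{(d-1)(n+d^2)}{d^2}.
\]
Dropping the term $L+d$ from the denominator of \cref{eq-exact} gives
\[
\E[T]\leq\frac{(d-1)(d+1)}{N(2L+d+1)}\leq\frac{2(d+1)d^2}{n(n+d^2)}\leq\frac{3d^3}{n(n+d^2)}.\qedhere
\]
\end{proof}

\section{Deferred proofs}

\subsection{The two facts}\label{sec-facts}

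\begin{proof}[Proof of Fact~\ref{fact-haar}]
A uniform unit vector is a normalized standard complex Gaussian vector, whose squared moduli are independent exponentials. Hence $(|x_1|^2,\ldots,|x_{d-1}|^2)$ is uniform on the simplex $\{u\in\mathbb{R}_{\geq0}^{d-1}:\sum_iu_i\leq 1\}$. The event $t(x)\leq s$ is this simplex scaled by $s$, so it has probability $s^{d-1}$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact-conj}]
Summing over permutations $\pi$ of $\{1,\ldots,d\}$, set
\[
J\ket{i}\coloneqq\frac{1}{\sqrt{(d-1)!}}\sum_{\pi:\,\pi(1)=i}\sgn(\pi)\ket{\pi(2)}\cdots\ket{\pi(d)}.
\]
These are unit vectors with disjoint supports, so $J$ is an isometry. The vector $(I\otimes J)\ket{\Phi}\in\mathcal{H}^{\otimes d}$ is totally antisymmetric, so $U^{\otimes d}$ multiplies it by $\det(U)$. Applying $U^\dag$ to the first factor of this identity gives
\[
(I\otimes U^{\otimes(d-1)}J)\ket{\Phi}=\det(U)\,(U^\dag\otimes J)\ket{\Phi}=\det(U)\,(I\otimes JU^*)\ket{\Phi}.
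\]
The claim follows because $(I\otimes M)\ket{\Phi}$ determines $M$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-mean}}\label{sec-mean}

\begin{proof}
For a linear combination $g$ of integer powers $t^k$ with $k\geq-2$, define
\[
\Lambda(g)\coloneqq\int_0^1F^{(L)}g\,\dd t=(-1)^L\int_0^1F\,g^{(L)}\,\dd t.
\]
The second equality is $L$-fold integration by parts. Its boundary terms $F^{(L-1-j)}g^{(j)}$, for $0\leq j<L$, vanish at $1$ because $N\geq L$. They vanish at $0$ because they are $O(t^{d+1+j}\cdot t^{-2-j})=O(t^{d-1})$. Therefore $\Lambda(t^k)=0$ for $0\leq k<L$, and
\[
\Lambda(t^{-1})=L!\int_0^1t^{d-1}(1-t)^N\dd t,\qquad
\Lambda(t^{-2})=(L+1)!\int_0^1t^{d-2}(1-t)^N\dd t.
\]
By the Beta integral $\int_0^1t^a(1-t)^b\,\dd t=a!\,b!/(a+b+1)!$, we get
\[
\frac{\Lambda(t^{-2})}{\Lambda(t^{-1})}=\frac{(L+1)(N+d)}{d-1}.
\]

Next, differentiating $F=t^{L+d}-Nt^{L+d+1}+\cdots$ term by term and dividing by $t^d(1-t)^{N-L}$ gives
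\[
q_0=\frac{(L+d)!}{d!},\qquad
\frac{q_1}{q_0}=(N-L)-\frac{N(L+d+1)}{d+1}=-L-\frac{NL}{d+1},
\]
where $q_1=0$ if $L=0$.

Finally, by Lemma~\ref{lem-density} and \cref{eq-Q}, the density of $T$ is proportional to $F^{(L)}Q/t^2$. Since $Q$ has degree $L$, only the negative powers of $t$ in $Q/t^2$ and $Q/t$ contribute to $\Lambda$. Thus
\[
\frac{1}{\E[T]}=\frac{\Lambda(Q/t^2)}{\Lambda(Q/t)}
=\frac{q_0\Lambda(t^{-2})+q_1\Lambda(t^{-1})}{q_0\Lambda(t^{-1})}
=\frac{(L+1)(N+d)}{d-1}-L-\frac{NL}{d+1}
=\frac{N+L+d+\frac{2}{d+1}NL}{d-1}.\qedhere
\]
\end{proof}

\end{document}
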